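# Bounds on the Attractor Capacity of Hermitian Complex-Valued Associative Memory at High Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract—** The multistate complex-valued associative memory is studied as the number $K$ of neuron states grows without bound. We ask how many independent, uniformly distributed phase patterns can all be made attractors of $N$ neurons when the Hermitian synaptic matrix may be chosen freely. The projection rule makes up to $N-1$ patterns fixed points, but only about $N/2$ attractors. We prove that, with probability tending to one, no Hermitian matrix succeeds above the load $\alpha_+=0.5918\ldots$, the root of an explicit equation. Between this load and one, every Hermitian matrix that makes all patterns local energy minima places each of them on a high-dimensional manifold of equilibria. We also prove that the projection rule is not optimal. For a constant $c_0>0$, which is not computed, $(1/2+c_0)N$ patterns can be stored in energy wells of macroscopic width and depth. Both bounds carry over to energy wells at large finite $K$. The exact capacity remains open.

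## I. INTRODUCTION

A complex-valued neuron represents a gray level by a phase. Jankowski, Lozowski, and Zurada [1] built an associative memory from neurons with $K$ phases, and showed that a Hermitian synaptic matrix with nonnegative diagonal gives it an energy function. Their capacity estimate for the Hebb rule falls quickly with $K$, while the information in each pattern grows. This leaves a question about the architecture itself: with the best Hermitian weights, how many patterns can be recalled when the resolution is high?

For the Hebb rule, the limit $K\to\infty$ is the phasor network of Noest [2]. Cook's replica calculation [3] gives it a capacity of about $0.038N$, with imperfect recall.

The projection rule [4], [5] makes linearly independent patterns exact equilibria at every resolution. It remains a standard method for gray-scale oscillator memories, and its retrieval has recently been studied numerically [6]. An elementary dimension count, recalled in Section III, shows that its equilibria stop being attractors at about $N/2$ patterns.

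Weights can also be found by solving inequalities [7]. Using Gardner's method [8], Gerl, Bauer, and Krey [9] obtained the optimal load $4K/(3K-4)$ for $K\ge3$, which tends to $4/3$. That calculation does not impose Hermitian symmetry, and it only asks that the patterns be fixed points. At high resolution a fixed point may be a saddle or may lie in a flat valley. Attraction requires an additional matrix inequality for each pattern.

Other oscillator memories use second harmonics to stabilize binary patterns [10], or special graphs to obtain many stable states of a prescribed form [11]. They do not store arbitrary phase patterns.

This paper bounds the attractor capacity over all Hermitian matrices, for independent uniform patterns that must all be stored exactly. The capacity is strictly greater than $1/2$ and less than $0.592$ patterns per neuron. To our knowledge, neither an upper bound below the fixed-point count nor a linear improvement on the projection rule was known.

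## II. COMPLEX-VALUED NETWORK AT HIGH RESOLUTION

Let $\mathbb T$ be the unit circle and let $W$ be an $N\times N$ Hermitian matrix with zero diagonal. A state $s\in\mathbb T^N$ has inputs and energy
$$h(s)=Ws,\qquad E(s)=-\tfrac12 s^*Ws. \tag{1}$$
At resolution $K$, the entries of $s$ are $K$th roots of unity. One neuron at a time moves to a root nearest to its input, and it keeps its state if that state is already nearest. Every change lowers $E$, so the network reaches a fixed point.

Adding a real diagonal to $W$ only adds a constant to $E$. Statements about the energy therefore hold for any diagonal.

We write $[x]$ for the diagonal matrix of a vector $x$, and $\circ$ for the entrywise product. The Euclidean, operator, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$. Since $E$ is invariant under a common rotation of all phases, distance is measured by
$$\operatorname{dist}(s,\xi)=\min_\varphi|s-e^{\mathrm i\varphi}\xi|.$$

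The state $\xi$ is a critical point of $E$ exactly when all $\bar\xi_ih_i(\xi)$ are real. The Hessian with respect to the phases is
$$H(\xi)=[d]-\operatorname{Re}\big([\xi]^*W[\xi]\big),\qquad d_i=\operatorname{Re}\,\bar\xi_ih_i(\xi). \tag{2}$$
It annihilates the all-ones vector $\mathbf 1$.

A *phase matrix* is a random matrix with independent entries uniform on $\mathbb T$. The patterns $\xi^1,\dots,\xi^p$ are the columns of an $N\times p$ phase matrix $\Xi$. Rounding them gives independent uniform $K$-valued patterns $\zeta^1,\dots,\zeta^p$. "With high probability" means with probability tending to one as $N\to\infty$.

## III. STABILITY OF STORED PATTERNS

Call $\xi$ an *attractor* if it is a local minimum of $E$ on $\mathbb T^N$ and all nearby critical points are rotations of $\xi$. It is *nondegenerate* if $H(\xi)$ is positive definite on $\mathbf 1^\perp$.

This notion is forced by the multistate dynamics. Say that $W$ *recalls $\xi$ at high resolution* if all $h_i(\xi)\ne0$ and, for some $r>0$, the final states of all trajectories started within distance $r$ of $\xi$ approach $\xi$ uniformly as $K\to\infty$.

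*Proposition 1:* Fix $N\ge2$ and $W$. A nondegenerate attractor is recalled at high resolution, with final error $O(1/K)$. Conversely, a pattern that is recalled at high resolution is an attractor.

*Proof:* At a nondegenerate attractor, $d_i=H_{ii}>0$. Nearby, the excess energy is comparable to $\operatorname{dist}^2$, and the gradient is comparable to $\operatorname{dist}$. One update leads to a distance $O(\operatorname{dist}+1/K)$ and does not raise the energy. Hence a small local sublevel set is invariant for large $K$. At a fixed point the gradient is $O(1/K)$, and so is the distance.

Conversely, round a state $s$ near $\xi$, run the network, and let $K\to\infty$. This gives $E(s)\ge E(\xi)$. Thus $d_i=H_{ii}\ge0$, and $d_i>0$ because $h_i\ne0$. At a nearby critical point $s$, each input is then a positive multiple of $s_i$. By Dirichlet's approximation theorem, $s$ is within $o(1/K)$ of a $K$-valued state for infinitely many $K$. For large such $K$ these states are fixed points, so $\operatorname{dist}(s,\xi)=0$. ∎

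Now let $p<N$, and let $P$ be the projection onto the span of the patterns. The projection rule $W=P-\operatorname{diag}P$ has energy $\frac12|(I-P)s|^2$ up to a constant. The kernel of its Hessian at $\xi^\mu$ corresponds to the kernel of the real-linear map
$$G_\mu:\mathbb C^p\to\mathbb R^N,\qquad G_\mu v=\operatorname{Im}\big([\xi^\mu]^*\Xi v\big). \tag{3}$$
Almost surely $G_\mu$ has rank $\min(N,2p-1)$, since one choice of the patterns makes it a trigonometric Vandermonde matrix. The patterns are therefore nondegenerate attractors if $p\le(N+1)/2$.

For larger $p$, the map $v\mapsto(|(\Xi v)_i|^2)_i$ is a submersion at the basis vector $e_\mu$. Hence
$$\operatorname{range}\Xi\cap\mathbb T^N\ \text{ is a manifold of dimension }2p-N\text{ near each }\xi^\mu, \tag{4}$$
and the projection rule fails.

## IV. STORAGE CAPACITY BOUNDS

The mean square root of the Marchenko–Pastur law with ratio $\alpha$ and mean one is
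$$r(\alpha)={}_2F_1(\tfrac12,-\tfrac12;2;\alpha)=1-\frac\alpha8-\frac{\alpha^2}{64}-\frac{5\alpha^3}{1024}-\cdots.$$
The function $\alpha r(\alpha)^2$ increases on $(0,1)$, because $r+2\alpha r'$ decreases from $1$ to $4/(3\pi)$. Define $\alpha_+$ by
$$\alpha_+\,r(\alpha_+)^2=\tfrac12,\qquad \alpha_+=0.5918\ldots \tag{5}$$

*Theorem 1:* Let $p/N\to\alpha\in(\alpha_+,1)$. With high probability, every Hermitian $W$ for which all $p$ patterns are local minima of $E$ satisfies $W\Xi=\Lambda\Xi$ for a real diagonal matrix $\Lambda$. Each pattern then lies on a $(2p-N)$-dimensional manifold of critical points of equal energy, and none is an attractor.

By discarding patterns, it follows that whenever $\liminf p/N>\alpha_+$, with high probability no Hermitian matrix makes all patterns attractors. No bound on the size or conditioning of the weights is assumed.

*Theorem 2:* There are constants $c_0,\gamma,\delta\in(0,1)$ such that, if $p\le(1/2+c_0)N$, then with high probability some Hermitian $W$ with zero diagonal and $\|W\|\le1$ satisfies
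$$E(s)-E(\xi^\mu)\ge\gamma\operatorname{dist}(s,\xi^\mu)^2 \tag{6}$$
for every $\mu$ and every $s\in\mathbb T^N$ with $\operatorname{dist}(s,\xi^\mu)\le\delta\sqrt N$. In particular, all patterns are nondegenerate attractors.

Theorem 2 is proved in Appendix C. Theorem 1 rests on the following decomposition, proved in Appendix B.

*Theorem 3:* Let $\Theta$ be an $N\times n$ phase matrix with $n/N\to\beta\in(\alpha_+,1)$. Let $\xi^1,\dots,\xi^m$ be further independent patterns, with $m$ of order $N$. With high probability there are real symmetric $X_\mu\succeq0$, with unit diagonals and norms bounded independently of $N$, such that
$$\frac1n\Theta\Theta^*=\frac1m\sum_{\mu=1}^m[\xi^\mu]X_\mu[\xi^\mu]^*. \tag{7}$$
Moreover, for all sufficiently small $y_\mu\in\mathbb R^N$ with $\sum_\mu y_\mu=0$, equation (7) has a real symmetric solution $X_\mu\succeq0$ with diagonals $\mathbf 1+y_\mu$.

The idea behind Theorem 1 is that (7) forces a small group of nondegenerate attractors to lie deeper, on average, than the remaining patterns. This cannot hold for every group. The duality is similar to that of prestress stability in rigidity theory [12].

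*Proof of Theorem 1:* Divide the patterns into $L$ nearly equal blocks, where $\alpha(1-1/L)>\alpha_+$. Apply Theorem 3 to each block, with $\Theta$ formed by the patterns outside it. Let $w_\mu$ be the number of patterns outside the block of $\mu$. Multiplying (7) by $mn$ and summing over the blocks gives
$$\sum_\mu w_\mu[\xi^\mu]X_\mu[\xi^\mu]^*=\sum_\mu w_\mu\xi^\mu\xi^{\mu*}. \tag{8}$$
Let $d_\mu$ be the vector in (2) at $\xi^\mu$. Its entries sum to $\xi^{\mu*}W\xi^\mu$. Therefore (2) and (8) yield
$$0\le\sum_\mu w_\mu\operatorname{tr}\big(H(\xi^\mu)X_\mu\big)=\sum_\mu w_\mu\,d_\mu^Ty_\mu .$$
This holds for all small $y_\mu$ that sum to zero in each block. Hence $d_\mu$ equals a common vector $\lambda_b$ throughout block $b$. Since the patterns are critical points, $W\xi^\mu=[\lambda_b]\xi^\mu$.

For $\mu\in b$ and $\nu\in b'\ne b$, Hermitian symmetry gives $\xi^{\nu*}[\lambda_b-\lambda_{b'}]\xi^\mu=0$. There are more than $N$ vectors $\bar\xi^\nu\circ\xi^\mu$. They almost surely span $\mathbb C^N$, again by comparison with a Vandermonde matrix. So all $\lambda_b$ coincide, and $W\Xi=\Lambda\Xi$.

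Every state in the range of $\Xi$ is now critical, with energy $-\frac12\operatorname{tr}\Lambda$. Statement (4) completes the proof. ∎

Proposition 1 lets $K$ grow at fixed $N$. The next result takes $N\to\infty$ first and allows the weights to depend on $K$. It uses energy barriers in the sense of Newman [13].

*Corollary:* Fix $K$. Each of the following holds with high probability.

(a) If $p\le(1/2+c_0)N$ and $K\ge2\pi/\delta$, some Hermitian $W$ with $\|W\|\le1$ satisfies
$$E(s)-E(\zeta^\mu)\ge\tfrac\gamma2\operatorname{dist}(s,\zeta^\mu)^2-5N/K$$
for all $\mu$ and all $s$ with $\operatorname{dist}(s,\zeta^\mu)\le\delta\sqrt N/2$.

(b) Let $p/N\to\alpha\in(\alpha_+,1)$, $\sigma\in(0,1)$, and $K\ge20/\sigma$. For every Hermitian $W$ with $\|W\|\le1$ there are $\mu$ and a $K$-valued state $s$ with
$$\tfrac\sigma2\sqrt N\le\operatorname{dist}(s,\zeta^\mu)\le2\sigma\sqrt N,\qquad E(s)-E(\zeta^\mu)\le(\sigma^4+2\pi/K)N.$$

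Thus, above $\alpha_+$, no inequality of type (a) can hold with constants independent of $K$.

*Proof:* Rounding moves a state by at most $\pi\sqrt N/K$ and changes its energy by at most $\pi N/K$. So (a) follows from (6).

For (b), choose $\mu$ with probability proportional to $w_\mu$. Put $s=\xi^\mu\circ e^{\mathrm i\theta}$, where $\theta$ is centered Gaussian with covariance $\sigma^2X_\mu$ and $X_\mu$ has unit diagonal. Expand $\mathbb Ee^{\mathrm i(\theta_j-\theta_k)}=e^{-\sigma^2}e^{\sigma^2(X_\mu)_{jk}}$ in powers of $X_\mu$. The terms of degree two or more form a positive semidefinite matrix of trace $(1-e^{-\sigma^2}(1+\sigma^2))N\le\sigma^4N/2$. By (8), $\mathbb E(ss^*-\xi^\mu\xi^{\mu*})$ has trace norm at most $\sigma^4N$, so the mean excess energy is at most $\sigma^4N/2$.

Since $\|X_\mu\|$ is bounded, $\operatorname{dist}(s,\xi^\mu)^2/N$ concentrates at $2-2e^{-\sigma^2/2}\in[0.78\sigma^2,\sigma^2]$. Some outcome has such a distance and excess energy at most $\sigma^4N$. Round it. ∎

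**TABLE I. Limiting Loads $p/N$ at High Resolution**

| Weights | Requirement | Load |
|---|---|---|
| Hebb rule | approximate recall | 0.038 (replica method [3]) |
| Projection rule | attractors | 1/2 |
| **Best Hermitian matrix** | **attractors** | **between $1/2+c_0$ and $\alpha_+$** |
| Projection rule | fixed points | 1 |
| Best unrestricted matrix | fixed points | 4/3 (replica method [9]) |

## V. CONCLUSIONS

At high resolution, the capacity of a Hermitian complex-valued memory is limited by the curvature of its energy. Almost $N$ random patterns can be made fixed points, but fewer than $0.592N$ can be made attractors. No Hermitian learning rule can therefore improve on the projection rule by more than 19 percent. Some linear improvement is possible, so the dimension count that stops the projection rule does not give the true capacity.

We have not determined the exact capacity, and $\alpha_+$ is not claimed to be sharp. The results do not cover non-Hermitian weights, correlated patterns, or recall with a fixed positive distortion.

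## APPENDIX A: RANDOM MATRIX ESTIMATES

Positive constants $c,C$ do not depend on $N$ and may change from line to line. An event is *overwhelming* if it fails with probability $O(N^{-D})$ for every $D$. We use four standard facts.

- **(F1)** An $L$-Lipschitz function $f$ of independent uniform phases satisfies $\Pr(|f-\mathbb Ef|>u)\le2e^{-cu^2/L^2}$ and $\operatorname{Var}f\le\mathbb E|\nabla f|^2$.
- **(F2)** A Lipschitz function $f$, applied to Hermitian matrices, is Lipschitz in Frobenius norm. If $f$ is eventually constant, so is $G\mapsto f(G^*G)$, by Hermitian dilation. If $f$ is smooth with compact support, the first-order Taylor remainder of this map has trace norm at most $C\|\delta G\|_F^2$, by Fourier inversion and Duhamel's formula.
- **(F3)** Let $\Theta$ be an $N\times n$ phase matrix with $n/N\to\beta<1$. The spectral distribution of $\Theta^*\Theta/N$ converges to the Marchenko–Pastur law, and its extreme eigenvalues converge to $(1\pm\sqrt\beta)^2$ [14].
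- **(F4)** Take at least $cN$ independent identically distributed self-adjoint operators of bounded norm, in dimension at most $N^2$. With overwhelming probability, their average is within $N^{-1/2}\log N$ of its mean in operator norm [15].

*Lemma 1:* Fix $\varepsilon>0$, and let $\Theta$ be an $a\times b$ phase matrix with $a,b$ of order $N$. With probability $1-e^{-cN}$, we have $\|\Theta\|\le C\sqrt N$, and $|\Theta v|\ge c\sqrt N|v|$ holds

- for all complex $v$, if $a\ge(1+\varepsilon)b$;
- for all real $v$, if $2a\ge(1+\varepsilon)b$.

*Proof:* The norm bound is the usual net argument. For the lower bound we split the sphere as in [16]. Except with probability $e^{-cN}$, distinct columns have inner products of modulus at most $a/10$. This handles unit vectors within a small distance $\eta$ of a vector with four nonzero entries.

For any other unit vector $v$, a coordinate of $\Theta v$ has characteristic function $\prod_jJ_0(|v_j|t)$ at radius $t$. Its modulus is at most
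$$\prod_j(1+c|v_j|^2t^2)^{-1/4}\le(1+c\eta^{10}t^{10})^{-1/4},$$
which is integrable on the plane. The independent coordinates of $\Theta v$ thus have bounded densities, and $\Pr(|\Theta v|\le Cu\sqrt N)\le(C'u)^{2a}$. A $u$-net has at most $(3/u)^{2b}$ points in the complex case and $(3/u)^b$ in the real case. Take $u$ small. ∎

For the rest of this appendix, $\Theta$ is $N\times n$ with $n/N\to\beta\in(1/2,1)$. Put $S=\Theta\Theta^*/n$, and let $P$ project onto its range. For an independent pattern $\xi$, define
$$B^\sharp=[\xi]^2B^T[\xi]^{-2}.$$
This involution reverses products and preserves norms and diagonals. A Hermitian $Z$ satisfies $Z^\sharp=Z$ exactly when $[\xi]^*Z[\xi]$ is real.

Lemma 1, applied to $\Theta^*[\xi]$, gives $S+S^\sharp\succeq cI$, and hence $P+P^\sharp\succeq cI$. Let $\Pi$ project onto the intersection of the ranges of $P$ and $P^\sharp$. It has rank $2n-N$, and $\Pi^\sharp=\Pi$.

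The eigenvalues of a sum of two projections, other than $0$ and $2$, are symmetric about $1$. So, except with probability $e^{-cN}$,
$$P=\phi(S),\qquad \Pi=\psi(P+P^\sharp)$$
for fixed, eventually constant Lipschitz functions $\phi,\psi$ with values in $[0,1]$ and $\psi(2)=1$. On the exceptional event we take these formulas as definitions.

Call a matrix *flat* if its norm is bounded and all its entries are $O(N^{-1/2}\log N)$. For a fixed, eventually constant Lipschitz $f$, the centered matrix $f(S)-N^{-1}\operatorname{tr}f(S)\,I$ is flat with overwhelming probability. Indeed, the entries of $f(S)$ concentrate by (F1) and (F2). Their means vanish off the diagonal by row sign changes, and agree on the diagonal by row permutations.

The next lemma is a form of asymptotic freeness under random diagonal conjugation; compare [17], [18].

*Lemma 2:* Let $w$ be a product of a fixed number $k$ of deterministic matrices, which alternately carry and do not carry $\sharp$. Suppose all are flat, except possibly one matrix $\Delta$ with zero diagonal and $\|\Delta\|\le1$. Then, uniformly in these matrices:

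(a) if some factor carries $\sharp$, then $\|\mathbb E_\xi w\|=o(1)$;

(b) $\max_i|w_{ii}|\le N^{-1/10}$ with overwhelming probability.

*Proof:* We omit powers of $\log N$. Rows and columns of $\Delta$ have absolute sums at most $\sqrt N$.

(a) Remove any unmarked factors at the two ends. In the expansion of an entry, each of the $k+1$ index positions then carries a phase $\xi_j^{\pm2}$. A term has zero mean unless every index value occurs at least twice. With the row index fixed, at most $(k-1)/2$ values are free. If all factors are flat, the absolute row sums of $\mathbb Ew$ are $O(N^{(k-1)/2-k/2})$.

If $\Delta$ occurs, its two indices differ, so one is free. Summing over it costs $\sqrt N$, just as for a flat factor. Column sums obey the same bound, and Schur's test applies.

(b) We may assume $k\ge2$. In $\mathbb E|w_{ii}|^{2q}$ there are $2q(k-1)$ inner positions, each with a phase. The number $v$ of free index values is therefore at most $q(k-1)$. If all factors are flat, the moment is $O(N^{-q})$.

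Otherwise, fix the pattern of coincidences among the indices, and let $v_\Delta$ values occur as indices of $\Delta$. At least $2q$ inner positions touch a copy of $\Delta$, so $v\le v_\Delta+q(k-1)-q$. The copies of $\Delta$ form a loopless graph on these $v_\Delta$ values. It has a spanning forest with at least $v_\Delta/2$ edges, which we root at $i$ if $i$ occurs. Summing from the leaves saves $N^{-1/2}$ per edge. The exponent of $N$ is thus at most
$$v-q(k-1)-v_\Delta/4\le\min(0,v_\Delta-q)-v_\Delta/4\le-q/4 .$$
Markov's inequality with large $q$ proves (b). ∎

Let $M=(|\Pi_{ij}|^2)$, so that $\operatorname{diag}(\Pi[y]\Pi)=My$. Call $\xi$ *good* if $P+P^\sharp\succeq cI$ and $M^{-1}$ has $\ell^\infty$ operator norm at most $C$. Define the real spaces of Hermitian matrices
$$\mathcal H=\{\Delta=P\Delta P:\operatorname{diag}\Delta=0\},\qquad \mathcal Z_\xi=\{Z=Z^\sharp=\Pi Z\Pi:\operatorname{diag}Z=0\}.$$
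For good $\xi$, the orthogonal projection of $\mathcal H$ onto $\mathcal Z_\xi$ is
$$\mathcal P_\xi\Delta=\mathcal Q_\xi\Delta-\Pi[M^{-1}\operatorname{diag}(\Pi\Delta\Pi)]\Pi,\qquad \mathcal Q_\xi\Delta=\tfrac12\Pi(\Delta+\Delta^\sharp)\Pi. \tag{9}$$
Otherwise put $\mathcal P_\xi=0$. In both cases $\|\mathcal P_\xi\Delta\|\le C\|\Delta\|$.

*Lemma 3:* Put $\kappa=(2\beta-1)/\beta$. For $\Theta$ in an overwhelming event, $\xi$ is good with overwhelming conditional probability, and
$$\|\mathbb E_\xi\Pi-\kappa P\|=o(1),\qquad \|\mathbb E_\xi\mathcal P_\xi\Delta-\tfrac12\kappa^2\Delta\|=o(1)\|\Delta\| \tag{10}$$
uniformly in $\Delta\in\mathcal H$.

*Proof:* The law of $M$ does not depend on $\xi$, so first take $\xi=\mathbf 1$. The map $\Theta\mapsto\Pi$ is $C/\sqrt N$-Lipschitz. Symmetry and (F1) give $\Pi_{ij}=(2\beta-1)\delta_{ij}+o(1)$ uniformly, with overwhelming probability. They also give $\mathbb EM=aI+b\mathbf 1\mathbf 1^T$, with $a\to(2\beta-1)^2$ and $b\ge0$. The inverse of this matrix has $\ell^1$ operator norm at most $2/a$. Hence $\mathbb E|My|_1\ge a/2$ whenever $|y|_1=1$.

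As a function of $\Theta$, $|My|_1$ is $C|y|/\sqrt N$-Lipschitz. If $|y|\le\eta$, it is below $a/4$ with probability at most $2e^{-cN/\eta^2}$. The set of such $y$ has an $a/8$-net in $\ell^1$ with $e^{CN}$ points, and $M$ is an $\ell^1$ contraction. For small $\eta$ we obtain $|My|_1\ge a/8$ on this whole set.

If instead $|y|>\eta$, then $|y|_\infty\ge\eta^2$, and the entrywise estimate gives $|My|_1\ge a\eta^2-o(1)$. Since $M$ is symmetric, its inverse is bounded on $\ell^\infty$ as well. Markov's inequality gives the conditional statement.

Next, approximate $\psi$ uniformly by a polynomial. Put $P_0=P-(n/N)I$. The resulting approximation of $\Pi$ equals $a_0I+a_1P_0$ plus alternating words in $P_0,P_0^\sharp$ that contain a marked factor. By Lemma 2(a) and $\Pi=P\Pi P$, the mean $\mathbb E_\xi\Pi$ is close to $\kappa'P$, where $\kappa'=a_0+a_1(1-n/N)$. Taking traces shows that $\kappa'$ is close to $\kappa$.

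For $\Delta\in\mathcal H$ we have $P_0\Delta=\Delta P_0=(1-n/N)\Delta$. So $\Pi\Delta\Pi$ is approximated by $\kappa'^2\Delta$ plus words covered by Lemma 2(a). The matrix $\Pi\Delta^\sharp\Pi$ is approximated by such words alone. By Lemma 2(b), the diagonal correction in (9) is small. Letting the approximation error tend to zero proves (10). ∎

## APPENDIX B: PROOF OF THE DECOMPOSITION (SEE THEOREM 3)

*Step 1: A solution in the free limit.* Let $\nu$ be the limiting spectral law of $S$. It has mean one, and $(\int\sqrt x\,d\nu)^2=\beta r(\beta)^2>1/2$. Fix $\varepsilon>0$ so small that $Y(x)=x-\varepsilon\kappa\phi(x)$ is positive on the nonzero part of the support, and
$$\rho:=q^{-2}\!\int Y\,d\nu-1<1,\qquad\text{where } q=\int\sqrt Y\,d\nu .$$
The function $b=\sqrt Y/q-1$ has mean zero and second moment $\rho$.

Take the reduced free product of two copies of $(C(\operatorname{supp}\nu),\nu)$. Subscripts $1,2$ indicate the copy, and $\mathbb E_1$ is the conditional expectation onto the first. Let $F$ be the sum of all alternating words in $b_1,b_2$, including the empty word. This choice is suggested by the spectral theory of free sums [19].

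The sum converges in norm, by the following standard estimate (compare [20]). On the free product Hilbert space, $b_j$ is the sum of a creation part, an annihilation part, and a length-preserving part. The first two have norm $\sqrt\rho$, and the third has norm at most $\|b\|$. In an alternating word, the only nonzero products consist of creations, then at most one preserving part, then annihilations. A word of length $\ell$ therefore has norm at most $(2\ell+1)\|b\|\rho^{(\ell-1)/2}$.

We have $F=F^*=(1+b_1)F'$, where $F'$ sums the words that do not begin with $b_1$. There is one such word $w_\ell$ of each length $\ell\ge0$, and freeness gives $\mathbb E_1(w_\ell w_{\ell'}^*)=\delta_{\ell\ell'}\rho^\ell$. Consequently
$$q^2(1-\rho)\,\mathbb E_1F^2=Y_1. \tag{11}$$
Since $\phi(1+b)=1+b$, we also have $\phi_1F=F$, and likewise $\phi_2F=F$. Thus $\psi(\phi_1+\phi_2)F=F$.

*Step 2: An approximate matrix solution.* Extend $b$ to an eventually constant Lipschitz function. Let $F_\ell$ be the sum of the alternating words of length at most $\ell$ in $b(S)$ and $b(S)^\sharp$. Then $F_\ell=F_\ell^*=F_\ell^\sharp$. Put
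$$Z_0(\xi)=\Pi\big(\varepsilon I+q^2(1-\rho)F_\ell^2\big)\Pi\succeq\varepsilon\Pi .$$
Given $\eta>0$, choose $\ell$ large and then approximate $\psi$ by a polynomial. Reduce the resulting expression to alternating words in centered functions of $S$ and $S^\sharp$. Its coefficients converge to those of the same reduction in the free product.

Lemma 2(a) removes exactly the words that $\mathbb E_1$ removes. Lemma 2(b) shows that only the scalar term contributes to the diagonal. By (10), (11), and (F3), with high probability over $\Theta$,
$$\|\mathbb E_\xi Z_0-S\|\le\eta,\qquad |\operatorname{diag}Z_0-\mathbf 1|_\infty\le\eta, \tag{12}$$
where the second bound holds with overwhelming probability over $\xi$.

*Step 3: Exact correction.* Condition each $\xi^\mu$ on being good and satisfying the second bound in (12). This discards an event of vanishing probability, preserves independence, and changes bounded expectations by $o(1)$.

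Put $\Phi=\mathbb E_\xi\mathcal P_\xi$. By (10), $\Phi^{-1}$ is bounded on $\mathcal H$ for the operator norm, and the eigenvalues of $\Phi$ are $\kappa^2/2+o(1)$. As $\Phi$ is self-adjoint, its inverse is also bounded for the Frobenius norm. Define
$$Z_1=Z_0+\Pi[M^{-1}(\mathbf 1-\operatorname{diag}Z_0)]\Pi,\qquad Z_2=Z_1+\mathcal P_\xi\Phi^{-1}(S-\mathbb E_\xi Z_1).$$
Here $S-\mathbb E_\xi Z_1\in\mathcal H$, because both terms have unit diagonal. Thus $Z_2$ has unit diagonal and mean exactly $S$. Also $\|Z_2-Z_0\|\le C\eta$, with $C$ independent of $\eta$.

Let
$$\hat\Phi=\frac1m\sum_\mu\mathcal P_{\xi^\mu},\qquad \Delta=S-\frac1m\sum_\mu Z_2(\xi^\mu)\in\mathcal H .$$
By (F4), $\|\Delta\|\le N^{-1/2}\log N$, so $\|\Delta\|_F\le\log N$. Again by (F4), $\hat\Phi-\Phi$ has norm at most $N^{-1/2}\log N$ on $(\mathcal H,\|\cdot\|_F)$. Hence
$$\|\hat\Phi^{-1}\Delta\|\le\|\Phi^{-1}\Delta\|+\|(\hat\Phi^{-1}-\Phi^{-1})\Delta\|_F=o(1).$$
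The matrices $Z^\mu=Z_2(\xi^\mu)+\mathcal P_{\xi^\mu}\hat\Phi^{-1}\Delta$ have unit diagonal and average exactly $S$. Each is invariant under its own $\sharp$ and supported on the range of its own $\Pi$. For small $\eta$, $Z^\mu\succeq\varepsilon\Pi/2$. So $X_\mu=[\xi^\mu]^*Z^\mu[\xi^\mu]$ solves (7).

Finally, suppose $\sum_\mu y_\mu=0$. Add $\Pi[M^{-1}y_\mu]\Pi$ to $Z^\mu$. The average $\Delta'$ of these additions lies in $\mathcal H$, and subtracting $\mathcal P_{\xi^\mu}\hat\Phi^{-1}\Delta'$ restores (7). Positivity is preserved when the $y_\mu$ are small. This proves Theorem 3. ∎

## APPENDIX C: PROOF OF STORAGE BEYOND ONE HALF (SEE THEOREM 2)

We add to the projection rule a matrix that curves the flat manifolds (4) upward at every pattern. By adding dummy patterns, we may take $p=\lfloor(1/2+c_0)N\rfloor$.

Split the neurons into sets $I_0,I_1,I_2$, with $n_0=|I_0|=\lfloor3p/2\rfloor$ and $n_1=|I_1|=\lfloor\theta p\rfloor$ for a small constant $\theta<1/4$. Let $\Xi_0,\Xi_1,\Xi_2$ be the corresponding row blocks. The added weights are supported on $I_0$. The randomness of $\Xi_1$ will make the mean curvature positive, and that of $\Xi_2$ will make every curvature positive. The constants in Steps 1 and 2 do not depend on $c_0$.

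Regard $\mathbb C^p$ as $\mathbb R^{2p}$, with $\langle u,v\rangle=\operatorname{Re}u^*v$. Traces and projections on this space are real ones. If $a_i$ is row $i$ of $\Xi$, the rows of (3) are the vectors $g_{i\mu}=\mathrm i\xi_i^\mu a_i^*$. Their $\mu$th coordinate is $\mathrm i$, and their other coordinates are independent uniform phases. Write $G_\mu^I$ for the rows in a set $I$.

For $d\in\mathbb R^{n_0\times p}$, with columns $d_\mu$, put
$$A=A(d)=\Xi_0^*(d\circ\Xi_0)/p .$$
Let $\mathcal D$ be the space of $d$ for which $A$ is Hermitian with zero diagonal. Its dimension is at least $n_0p-p^2$. By Lemma 1, $\|A\|_F\le C|d|/\sqrt p$. If $d$ is standard Gaussian in $\mathcal D$, its covariance is at most the identity, so for fixed $v$ and $B$
$$\mathbb E_d|Av|^2\le C|v|^2,\qquad \mathbb E_d(\operatorname{tr}AB)^2\le C\|B\|_F^2/p. \tag{13}$$
Define the symmetric convex body
$$\mathcal B=\{d\in\mathcal D:\ |d_{i\mu}|\le1,\ \|d\circ\Xi_0\|\le C\sqrt p\}.$$
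On $\mathcal B$ we have $|d|\le Cp$ and $\|A\|\le C$.

*Step 1: The space $\mathcal D$ affects every pattern.* Let $\Pi^0_\mu$ project onto $\ker G_\mu^{I_0}$. We show that, with high probability over $\Xi_0$,
$$\mathbb E_d\|\Pi_\mu^0A\Pi_\mu^0\|_F^2\ge cp\quad\text{for all }\mu. \tag{14}$$
Apply Appendix A with $\xi$ equal to column $\mu$ of $\Xi_0$ and $\Theta$ equal to the other columns, so that $\beta=2/3$. Define $\mathcal D'$ and $A'$ from $\Theta$ as above. For $d'\in\mathcal D'$, let $\Delta=P\Delta P$ solve $\Theta^*\Delta\Theta=pA'$. The complex case of Lemma 1 makes $\|\Delta\|_F$ comparable to $\|A'\|_F$. The real case, applied to each column of $A'$, makes $\|A'\|_F$ comparable to $|d'|/\sqrt p$.

Those $\Delta$ that have zero diagonal form a subspace of $\mathcal H$ of dimension at least $p^2/3$, independent of $\xi$. By Lemma 3, the Hilbert–Schmidt norm of $\mathcal Q_\xi$ on this subspace has mean square at least $cp^2$. This norm is $C\sqrt p$-Lipschitz in $\xi$, so it is at least $cp$ with overwhelming probability. Since $\mathcal Q_\xi$ is a contraction, $\|\mathcal Q_\xi\Delta\|_F\ge c\|\Delta\|_F$ on a subspace of dimension $cp^2$.

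After at most $2p$ further linear conditions, $d'$ extends to an element $d\in\mathcal D$ with $d_\mu=0$. Now $\|\mathcal Q_\xi\Delta\|_F$ is the Frobenius norm of the form $x^*\Delta x$ on $\operatorname{range}\Theta\cap[\xi]\mathbb R^{n_0}$. The substitution $x=\Theta v$ turns this form into $pA$ on a subspace of $\ker G_\mu^{I_0}$. Thus $\|\Pi_\mu^0A\Pi_\mu^0\|_F\ge c|d|/\sqrt p$ on a subspace of $\mathcal D$ of dimension $cp^2$. This proves (14).

By (13), passing to a subspace of codimension at most $n_1$ reduces the left side of (14) by at most $Cn_1$. Fix $\theta$ so that (14) persists, with a smaller constant, for all such subspaces.

*Step 2: Positive mean curvature.* Let $\Pi_\mu$ project onto $\ker G_\mu^{I_0\cup I_1}$. We claim that, with high probability, some $d\in\mathcal B$ satisfies
$$\operatorname{tr}(A\Pi_\mu)\le-cp\quad\text{for all }\mu. \tag{15}$$
Write $G=G_\mu^{I_0\cup I_1}$. By Lemma 1 we may replace $\Pi_\mu$ by $\chi(G^TG/p)$, where $\chi$ is a smooth cutoff near zero. For a probability vector $\omega$, put
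$$F(d)=p\sum_\mu\omega_\mu\operatorname{tr}(A\Pi_\mu),\qquad f_\omega=\max_{d\in\mathcal B}F(d).$$

Condition on $\Xi_0$ and on arbitrary values of the columns of $\Xi_1$ in $J=\{\mu:\omega_\mu>p^{-1/2}\}$. For typical $\Xi_0$, the cutoff equals the projection except with conditional probability $e^{-cp}$, for every $\mu$, $J$, and choice of those values. To see this, apply Lemma 1 to the coordinates outside $J\cup\{\mu\}$, whose law does not depend on the fixed values. Then use Markov's inequality over the $e^{o(p)}$ pairs $(\mu,J)$.

Rotate the remaining phases of $\Xi_1$ by angles $u_{i\nu}$, with $u_{i\nu}=0$ for $\nu\in J$. Coordinate $\nu$ of $g_{i\mu}$ rotates by $u_{i\mu}-u_{i\nu}$. Accordingly, the derivative of $F(d)$ is $\langle T_1d+T_2d,u\rangle$, where $T_2$ collects the terms $u_{i\mu}$. By (F2), $\|T_1\|\le C$. Column $\mu$ of $T_2d$ is $\omega_\mu$ times a map of rank at most $p$ and norm at most $C\sqrt p$. Therefore
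$$\|T_2\|\le Cp^{1/4},\qquad \|T_2\|_F\le Cp^{3/4}. \tag{16}$$

To bound $T_1$ from below, let $d$ be standard Gaussian in $\mathcal D$. Let $a_i^\circ$ be $a_i$ with its coordinates in $J$ set to zero. Put
$$Q_i=a_i^\circ Aa_i^{\circ*},\qquad Q=\sum_{i\in I_1}Q_i .$$
Given $d$, the $Q_i$ are independent and centered, and $\mathbb EQ^2\le Cp^2$.

Fix $i\in I_1$ and $\mu$. Write $g=g_{i\mu}$, let $\Pi'$ be the kernel projection with row $i$ omitted, and put $B=\Pi'A\Pi'$. The rank $k$ of $\Pi'$ is of order $p$. For the exact projections,
$$\operatorname{tr}(A\Pi_\mu)=\operatorname{tr}(A\Pi')-\frac{\langle g,Bg\rangle}{|\Pi'g|^2}.$$
The first term is uncorrelated with $Q_i$. Obtain $\tilde g$ from $g$ by resampling the coordinates in $J\cup\{\mu\}$ uniformly. Since $|g-\tilde g|^2\le C\sqrt p$, (13) gives
$$\big|\mathbb E_d\langle g,Bg\rangle Q_i\big|\le C|\Pi'g|^2,\qquad \mathbb E_d\langle g,Bg\rangle Q_i=\mathbb E_d\langle\tilde g,B\tilde g\rangle\langle\tilde g,A\tilde g\rangle+O(p^{3/4}).$$
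By (F1), $|\Pi'g|^2=(1+o(1))k/2$ with high probability. Because $A$ has zero diagonal,
$$\mathbb E_{\tilde g}\langle\tilde g,B\tilde g\rangle\langle\tilde g,A\tilde g\rangle=\tfrac12\operatorname{tr}BA=\tfrac12\|B\|_F^2 .$$
Step 1 now gives $\mathbb E[\operatorname{tr}(A\Pi_\mu)Q_i]=-k^{-1}\mathbb E\|B\|_F^2+o(1)\le-c$. Summing yields $\mathbb EFQ\le-cp^2$. By (F1) and Cauchy–Schwarz,
$$\mathbb E\|T_1+T_2\|_F^2\ge(\mathbb EFQ)^2/\mathbb EQ^2\ge cp^2 .$$
Together with (16) and $\|T_1\|\le C$, this shows that with probability at least $c$, the map $T_1$ has $cp^2$ singular values greater than $c$.

We next use a volume argument familiar from discrepancy theory [21]. In the full space $\mathbb R^{n_0\times p}$, the two inequalities defining $\mathcal B$ hold with Gaussian probability at least $e^{-Cp^2}$. Indeed, the cube has such probability, and conditionally on the cube the norm bound holds with probability at least $1/2$.

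Central sections and orthogonal projections do not decrease the Gaussian measure of a symmetric convex set. So the projection of $\mathcal B$ onto the $cp^2$ singular directions has volume at least $e^{-Cp^2}$. By Urysohn's inequality, its Gaussian mean width is at least $cp^2$. Gaussian comparison then gives, for standard Gaussian $u$,
$$\mathbb E\max_{d\in\mathcal B}\langle T_1d,u\rangle\ge cp^2. \tag{17}$$

Rotation by $\sigma u$ preserves the law of the phases. By (F2), the maximum over $\mathcal B$ of the resulting Taylor remainder of $F$ has mean at most $C\sigma^2p^2$. Since $\mathcal B$ is symmetric, (16) and (17) imply
$$2\,\mathbb Ef_\omega\ge\mathbb E\max_{\mathcal B}\big(F_{\rm rotated}-F\big)\ge c\sigma p^2-C\sigma p^{7/4}-C\sigma^2p^2 .$$
A small fixed $\sigma$ gives $\mathbb Ef_\omega\ge cp^2$.

By (16), $f_\omega$ is $Cp^{5/4}$-Lipschitz. Hence $f_\omega\ge cp^2$ except with probability $2e^{-cp^{3/2}}$. Also $|f_\omega-f_{\omega'}|\le Cp^2|\omega-\omega'|_1$, so a net of $e^{Cp}$ points extends the bound to all $\omega$. The minimax theorem, followed by $d\mapsto-d$, proves (15).

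Fix such a $d$ as a function of $\Xi_0,\Xi_1$, and define
$$\Gamma_\mu=\Xi_0^*[d_\mu]\Xi_0/p-A .$$
Then $\|\Gamma_\mu\|\le C$ and $\Gamma_\mu e_\mu=0$. Given $\xi^\mu$, the numbers $\operatorname{tr}(a_i^*a_i\Pi_\mu)/p$ are $C/\sqrt p$-Lipschitz in the other phases and have a common mean. With high probability they agree up to $o(1)$. Since $\sum_id_{i\mu}=pA_{\mu\mu}=0$, (15) yields
$$\operatorname{tr}(\Gamma_\mu\Pi_\mu)\ge cp\quad\text{for all }\mu. \tag{18}$$

*Step 3: From mean curvature to least curvature.*

*Lemma 4:* Fix $\eta\in(0,1/16]$. Let $\Gamma$ be a symmetric form of norm at most one on a real subspace of $e_\mu^\perp$ of dimension $k\ge p/5$. Let $\bar\gamma$ be its mean eigenvalue. Restrict $\Gamma$ to the vectors orthogonal to at least $(1-\eta)k$ independent copies of $g_{i\mu}$. With high probability, the restriction is bounded below by $\bar\gamma-9\sqrt\eta-o(1)$.

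*Proof:* We use the barrier method of [22], with a regularization as in [23]. Put $t=\eta^{-1/2}$ and start the barrier at $z=\bar\gamma-t$. Expansion of the resolvent gives
$$\tau:=\operatorname{tr}(\Gamma-z)^{-1}\le(k/t)(1+8/t^2),$$
and $\tau$ is of order $p$. Impose $\lceil(1-\eta)k\rceil$ of the constraints, one at a time. We keep the resolvent $R$ of the current restriction positive definite and never increase its trace.

Whenever $\|R\|>p^{3/4}$, lower $z$ by $p^{-3/4}$. Each such move reduces $\operatorname{tr}R$ by at least $p^{3/4}/2$, so these moves total $O(p^{-1/2})$.

When $\|R\|\le p^{3/4}$, impose the next constraint $g$. The new resolvent is $R-Rgg^TR/\langle g,Rg\rangle\preceq R$, and the trace falls by $D=|Rg|^2/\langle g,Rg\rangle$. Raising $z$ by $x\le p^{-0.9}$ adds at most $x\operatorname{tr}R^2/(1-p^{-0.15})$ to the trace. We may therefore take
$$x=(1-p^{-0.15})\min\big(D/\operatorname{tr}R^2,\ p^{-0.9}\big).$$

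On $e_\mu^\perp$, the second moment matrix of $g$ is $I/2$ plus a positive rank-one matrix of norm $1/2$. So $Y=2|Rg|^2/\operatorname{tr}R^2$ has conditional mean at least one. By (F1), its conditional variance is bounded, and with overwhelming probability $Y\le\log^3p$ and $\langle g,Rg\rangle\le(1+o(1))\tau/2$. Thus $x\ge(1-o(1))Y/\tau$.

By Chebyshev's inequality for martingales, the raises total at least $(1-\eta)k/\tau-o(1)$. The final barrier is at least $\bar\gamma-\eta t-8/t-o(1)$. ∎

Condition on $\Xi_0,\Xi_1$. Let $I$ be any set of at most $\delta_0N$ neurons, where $\delta_0\le c_0$. Consider $\Gamma_\mu$ on $e_\mu^\perp\cap\ker G_\mu^{(I_0\cup I_1)\setminus I}$, and let $k$ be the dimension of this space. By (18), the trace there is at least $cp-C|I|$. The set $I_2\setminus I$ supplies at least $k-3c_0N$ independent constraints.

We can now fix $c_0$ so small that Lemma 4 gives $\Gamma_\mu\succeq c_1>0$ on $e_\mu^\perp\cap\ker G_\mu^{I^c}$. This holds with probability $1-o(1)$, uniformly in $\mu$ and $I$.

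Since $2(p-1)\ge(1+c_0)N$, Lemma 1 bounds all $N$ singular values of $G_\mu$ below by $c\sqrt p$. The bound passes to every subset of rows. For typical $\Xi_0,\Xi_1$ and a large constant $C_1$, it follows that
$$\Psi_{\mu,I}=\min_{|v|=1,\ v\perp e_\mu}\Big(\langle v,\Gamma_\mu v\rangle+C_1|G_\mu^{I^c}v|/\sqrt p\Big)$$
is at least $c_1$ with conditional probability $1-o(1)$.

The function $\Psi_{\mu,I}$ is $C_1/\sqrt p$-Lipschitz in the vectors $g_{i\mu}$, $i\in I_2$. By (F1), it is at least $c_1/2$ except with probability $e^{-c_2N}$, where $c_2$ does not depend on $\delta_0$. Choose $\delta_0$ so that there are at most $e^{c_2N/2}$ sets $I$. With high probability, for all $\mu$, $I$, and $v$,
$$\langle v,\Gamma_\mu v\rangle\ge c\,|v'|^2-C|G_\mu^{I^c}v|^2/p, \tag{19}$$
where $v'$ is the component of $v$ orthogonal to the real line through $e_\mu$.

*Step 4: The synaptic matrix.* Put $Y=d\circ\Xi_0$, and let $\Xi_0^+$ be the pseudoinverse. The Hermitian matrix
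$$W'=Y\Xi_0^++(Y\Xi_0^+)^*-p\,\Xi_0^{+*}A\,\Xi_0^+$$
has bounded norm and satisfies $W'\Xi_0=Y$. Extend $W'$ and the $d_\mu$ by zeros to all neurons. Set $W=W'+\lambda P$, where $P$ projects onto the range of $\Xi$. Then $W\xi^\mu=(d_\mu+\lambda\mathbf 1)\circ\xi^\mu$.

Rotate $s$ so that $|s-\xi^\mu|=\operatorname{dist}(s,\xi^\mu)$. Write
$$x=-\mathrm i(s-\xi^\mu)=\Xi v+x_\perp,\qquad Px_\perp=0 .$$
Then $\operatorname{Re}\xi^{\mu*}x=0$ and $\operatorname{Im}\bar\xi_i^\mu x_i=|x_i|^2/2$. Since $s$ is unimodular and $[d_\mu]+\lambda-W$ annihilates $\xi^\mu$,
$$2\big(E(s)-E(\xi^\mu)\big)=x^*([d_\mu]-W')x+\lambda|x_\perp|^2\ge p\langle v,\Gamma_\mu v\rangle-C|x||x_\perp|+\lambda|x_\perp|^2 .$$

For a small constant $\eta$, take $I=\{i:|x_i|>\eta\}$. If $|x|\le\eta\sqrt{\delta_0N}$, then $|I|\le\delta_0N$. Moreover,
$$|G_\mu^{I^c}v|\le\eta|x|+|x_\perp|,\qquad \sqrt p\,|v'|\ge c(|x|-|x_\perp|).$$
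Substitution into (19) gives
$$2\big(E(s)-E(\xi^\mu)\big)\ge(c-C\eta^2)|x|^2-C|x||x_\perp|+\lambda|x_\perp|^2 .$$
Choose $\eta$ small and then $\lambda$ large. The right side is at least a constant times $|x|^2$. Deleting the diagonal of $W$ and rescaling by a constant gives (6), with $\delta=\eta\sqrt{\delta_0}$. This proves Theorem 2. ∎
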